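# A log-determinant law for compressing streams of stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive coding lowers the bit rate of distributed SGD in experiments. We determine how far it can go for *transparent* codes, whose decoded vectors are conditionally unbiased with variance at most $D$. Such codes preserve every convergence guarantee that rests on these two properties. Let $K$ be the Gram matrix of the $T$ noise-free gradients, and let the dimension $d$ be large compared with $T$. For every $K$, the minimum number of bits is $\frac d2\log_2\det(I+K/D)$ to first order. One causal linear predictive code attains this limit for all $K$ at once. It needs no model of the stream and observes only noisy gradients, yet it spends no bits on the noise to first order. The price is a logarithmic factor in the number of stochastic gradients, which we prove necessary. When decoded vectors influence later gradients, the same code uses at most twice as many bits, and no code has a smaller factor. We deduce the exact minimax rate for smooth losses along slowly moving fixed paths, and a convergence guarantee for momentum-SGD at a vanishing rate.

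## I. Introduction

The gradients that a worker computes in nearby iterations resemble each other, so a compressor that treats them separately repeats itself. Adikari and Draper [1] showed that predictive coding removes much of this repetition from momentum-SGD. Their predictors are simple, and they expected more elaborate ones to do better. They also left a convergence analysis with momentum to future work.

This raises three questions. How many bits can temporal correlation save? Which predictor saves that many? Can the saving be had without a new convergence proof for each optimizer?

The third question suggests a fidelity criterion. Many analyses assume only that stochastic gradients are conditionally unbiased and have bounded variance. We call a code *transparent* if its output has these properties. Under this criterion the first two questions have sharp answers.

Two obstacles separate the problem from classical source coding. The first is minibatch noise, which is unpredictable and can be much larger than the change in the gradient. The second is feedback: the optimizer acts on the decoded vectors, so the source reacts to the errors of the code.

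### A. Related work

Unbiased quantizers such as QSGD [2] and RATQ [3] are transparent, and the cost of quantizing one vector is well understood [4]. If each stochastic gradient is quantized to $R<1$ bits per component, the worst-case number of samples grows by a factor of order $1/R$. This remains true when the quantizer is chosen from earlier messages [5]. A rate-distortion analysis of a single aggregation step appears in [6].

Compressors with memory include error-feedback [7], DIANA [8] and differential quantization [9]. Each is analyzed together with particular optimizers. The scheme closest to ours in structure is that of Edin et al. [10], who predict a gradient from earlier decoded vectors and transmit the fitted coefficients. We know of no earlier characterization of the cost of an arbitrary stream of stochastic gradients.

Several of our ingredients are borrowed. For Gaussian sources with known statistics, prediction attains the rate-distortion function [11], and distortion uncorrelated with the source is treated in [12]. Our factor of two parallels the Pinsker–Ebert bound on feedback capacity (see [13]), and its converse is a data-rate argument from control [14]. We quantize by channel simulation [15], which [16] applies to federated learning. Unbiased estimation with geometrically growing batches appears in [17]. Sampling by residual norm and determinant potentials come from randomized linear algebra [18], [19].

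### B. Contributions

Write $\Lambda=\ln\det(I+K/D)$. Table I summarizes the results.

| Quantity | Achieved by Alg. 1 | Lower bound |
|---|---|---|
| Nats, open loop | $(1+\epsilon)\frac d2\Lambda$ | $\frac{d-T}{2}\Lambda$ for every $K$ |
| Nats, closed loop | $(1+\epsilon)d\,\mathbb E\Lambda$ | $(1-\epsilon)d\,\mathbb E\Lambda$ for some stream |
| Mean samples per iteration, if noise of variance $D$ may cost $R$ nats per component | $\mathcal O(\ln\frac1R)$ | $\Omega(\ln\frac1R)$, or $\Omega(\frac1R)$ with a fixed batch size |

*Table I: Leading terms for large $d$. Theorems 1, 2, 3 and 5 give the precise statements.*

The main contribution is the code. Its cost is governed by the noise-free gradients, which neither end of the link observes. It assumes no smoothness, convexity or stationarity, and only a variance bound on the noise. Its predictor is linear. Hence, for transparent open-loop coding, no other predictor can extract more from temporal correlation to first order.

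### C. Outline

Sec. II gives the model. Secs. III and IV treat open-loop and closed-loop systems. Sec. V applies the results to smooth losses and momentum-SGD, and Sec. VI concludes. App. A explains why the batch size must be random. App. B contains the remaining proofs.

### D. Notation

Norms are Euclidean, and the variance of a vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. We measure messages in nats, so one bit counts as $\ln2$. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. The symbol $C_\epsilon$ denotes constants that depend only on $\epsilon$.

## II. System model

We describe the link from one worker to the master. With $n$ workers, each link runs an independent copy of the code.

### A. Worker-side operations

In iteration $t\in\{1,\dots,T\}$ the worker may draw i.i.d. samples with mean $\nabla_t\in\mathbb R^d$ and variance at most a known $\sigma^2$. In optimization, $\nabla_t$ is the gradient of the worker's loss at the iterate $w_t$. The worker decides sequentially how many samples to draw. It then sends one prefix-free binary message. We denote the total length of the $T$ messages by $\mathcal B$.

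The stream is *open-loop* if $\nabla_1,\dots,\nabla_T$ are deterministic. In a *closed-loop* stream, the sample distribution may depend arbitrarily on earlier decoded vectors and on outside randomness, such as that of other workers. Let $\mathcal F_t$ contain everything that happened before iteration $t$, together with the current sample distribution.

### B. Master-side operations

The master and the worker share randomness, with a fresh part for each iteration. The master decodes a vector $\tilde g_t$ and passes it to the optimizer. Let $e_t=\tilde g_t-\nabla_t$. The code is **transparent** if, for every stream,

$$\mathbb E[e_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|e_t\|^2\mid\mathcal F_t]\le D. \tag{1}$$

With $D=\sigma^2$, the optimizer has the same variance bound as without compression.

Let $Z$ consist of the messages and the shared randomness. For any $X$ independent of the shared randomness, Kraft's inequality gives

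$$\mathbb E\mathcal B\ge I(X;Z). \tag{2}$$

### C. A measure of temporal correlation

Let $K_{st}=\langle\nabla_s,\nabla_t\rangle$ and $A_t=I+D^{-1}\sum_{s\le t}\nabla_s\nabla_s^\top$. Define

$$\Lambda=\ln\det(I+K/D)=\ln\det A_T .$$

The matrix determinant lemma and the ridge regression identity give $\Lambda=\sum_t\delta_t$, where

$$\delta_t=\ln\Big(1+\frac{\nabla_t^\top A_{t-1}^{-1}\nabla_t}{D}\Big)=\ln\Big(1+\min_c\Big\{\frac1D\Big\|\nabla_t-\sum_{s<t}c_s\nabla_s\Big\|^2+\|c\|^2\Big\}\Big). \tag{3}$$

For example, suppose that $\|\nabla_t\|^2=D$ for all $t$. Orthogonal gradients give $\Lambda=T\ln2$. Gradients that are equal up to sign give $\Lambda=\ln(1+T)$.

## III. Open-loop systems

### A. A lower bound

The Gram matrix determines a stream up to an orthogonal transformation. It retains all temporal structure and discards basis-dependent structure such as sparsity.

**Theorem 1.** *Let $\nabla_1,\dots,\nabla_T\in\mathbb R^d$ have a Gram matrix with nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $O$ be a uniformly random orthogonal matrix. On the stream $(O\nabla_t)$, every transparent code satisfies*

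$$\mathbb E\mathcal B\ \ge\ \sum_j\frac{d-j}{2}\ln\Big(1+\frac{\lambda_j}{D}\Big)\ \ge\ \max\Big\{\frac{d-T}{2},\frac{d-1}{4}\Big\}\Lambda .$$

*This holds even if the code is designed for $K$ and the worker knows all the exact gradients in advance.*

### B. Designing the code

Both ends store a subspace $V_t$ that contains all earlier decoded vectors. Let $\Pi_t$ project onto $V_t^\perp$. The part of $\nabla_t$ in $V_t$ is cheap to describe. The expensive part is the prediction error $u_t=\Pi_t\nabla_t$.

Suppose that, with probability $p$, the worker estimates $u_t$ from $1/p$ samples and sends the estimate scaled by $1/p$. The result is unbiased, uses one sample on average, and has variance at most $\sigma^2+\|u_t\|^2/p$. So $p$ should be proportional to $\|u_t\|^2/D$. The difficulty is that $\|u_t\|$ is unknown and may lie far below the noise level. We find $p$ by sequential tests, running the expensive tests rarely.

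Fix $\epsilon\in(0,1]$ and an integer $H\ge1$. For $0\le j\le H$ set

$$\theta=\frac{\epsilon}{200},\qquad B_j=\max\Big\{1,\Big\lceil\frac{2^j\sigma^2}{\theta^2D}\Big\rceil\Big\},\qquad \nu_j=(1-34\theta)2^{-j}D .$$

A *level-$j$ batch* is the average $\bar g$ of $B_j$ fresh samples. Its variance is at most $\theta^22^{-j}D$.

The *level-$j$ test* takes up to $H$ votes, each from a new level-$j$ batch. A vote is positive if $\|\Pi_t\bar g\|^2\ge4\theta2^{-j}D$. The test fails as soon as, after some vote, negative votes are at least as numerous as positive ones. It passes if it survives all $H$ votes.

**Algorithm 1.** Start with $V_1=\{0\}$. In iteration $t$:

1. **Predict.** If $V_t\ne\{0\}$, project a level-0 batch onto $V_t$. In a common orthonormal basis, round its coordinates randomly and without bias to multiples of $\theta\sqrt{D/\dim V_t}$. Send the result $\hat r_t$. If $V_t=\{0\}$, let $\hat r_t=0$.
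2. **Decide.** If $V_t=\mathbb R^d$, do not refresh. Otherwise start at $j=0$. If $j=H$ or the level-$j$ test passes, refresh at level $j$. If not, toss a fair coin, and either stop without refreshing or repeat with $j+1$. Send the decision.
3. **Refresh, if chosen.** Let $\hat u=\Pi_t\bar g$ for a new level-$j$ batch, and let $m=\dim V_t^\perp$. Send $j$. Use channel simulation to give both ends a sample $y_t\sim\mathcal N(\hat u,\frac{\nu_j}{m}\Pi_t)$.
4. **Decode.** After a refresh, set $\tilde g_t=\hat r_t+2^jy_t$ and $V_{t+1}=V_t+\operatorname{span}(y_t)$. Otherwise set $\tilde g_t=\hat r_t$ and $V_{t+1}=V_t$. If $\dim V_{t+1}>d/2$, replace $V_{t+1}$ by $\mathbb R^d$.

### C. Performance of the code

Let $G\in(0,\infty]$ bound all $\|\nabla_t\|$. The code need not know $G$. Put

$$\ell=\min\{T,\ln(e+G^2/D)\},\qquad \bar\Lambda=\mathbb E\Lambda+T2^{-H}.$$

**Theorem 2.** *Let $d\ge16/\theta^2$. On every stream, Alg. 1 satisfies (1) and draws at most $C_\epsilon(1+\sigma^2/D)H$ samples per iteration in conditional expectation. On every open-loop stream,*

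$$\mathbb E\mathcal B\le(1+\epsilon)\frac d2\,\bar\Lambda+C_\epsilon T\ell\,(1+\bar\Lambda). \tag{4}$$

The right side of (4) does not depend on $\sigma$. Taking $H=\lceil2\log_2(T+1)\rceil$ gives $\bar\Lambda\le\Lambda+1/T$. The second term of (4) pays mainly for the prediction coefficients, and it is negligible when $d\gg T\ell$ and $\Lambda\ge1$. In that regime Theorems 1 and 2 match, including the constant.

## IV. Closed-loop systems

The proof of (4) uses that later gradients are uncorrelated with earlier coding errors. An optimizer can destroy this property. The resulting loss is exactly a factor of two in the worst case.

**Theorem 3.**

*(i) Let $d\ge16/\theta^2$. On every closed-loop stream, Alg. 1 satisfies*

$$\mathbb E\mathcal B\le(1+\epsilon)\,d\,\bar\Lambda+C_\epsilon T\ell\,(1+\bar\Lambda).$$

*(ii) Let $T\ge C_\epsilon$. For every $d$ and every transparent code, some noise-free closed-loop stream has $\mathbb E\Lambda<\infty$ and*

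$$\mathbb E\mathcal B\ge(1-\epsilon)\,d\,(\mathbb E\Lambda+1).$$

The stream in (ii) comes from a linear method on a convex quadratic. It consists of the gradients in $w$ of $\frac12\|w+z\xi\|^2$, where the scalar $z$ follows a fixed schedule and only the worker knows $\xi$.

## V. Convergence analysis and rates for smooth losses

By (1), convergence can be analyzed as if there were no compression. It remains to bound $\Lambda$. Call a loss $L$-smooth if its gradient is $L$-Lipschitz.

Let $\mu(x)=4\sin^2(x/2)$. For $q>0$, define a water level $\gamma$ and a value $W(q)$ by

$$q=\frac1\pi\int_0^\pi(\gamma-\mu(x))_+\,dx,\qquad W(q)=\frac1\pi\int_0^\pi\ln_+\frac{\gamma}{\mu(x)}\,dx .$$

**Theorem 4.** *Let $h>0$ and $q=L^2h^2/D$.*

*(i) Suppose that the loss is $L$-smooth and $\mathbb E\sum_{t<T}\|w_{t+1}-w_t\|^2\le Th^2$. Then, for any optimizer,*

$$\mathbb E\Lambda\le TW(q)+\mathbb E\ln\Big(1+\frac1D\sum_t\|\nabla_t\|^2\Big).$$

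*(ii) Let $d>T$, and let $w_t$ move along a fixed line in steps of length $h$. Suppose a code is transparent for all $L$-smooth losses with $\nabla_1=0$. Then one such loss has*

$$\mathbb E\mathcal B\ge\tfrac12(d-T-1)\,T\,(W(q)-o(1)),$$

*where $o(1)\to0$ as $T\to\infty$, uniformly in $d$.*

Consider these losses on fixed paths with steps at most $h$. As $d\to\infty$ and then $T\to\infty$, the minimax rate is exactly $W(q)/2$ nats per component per iteration. For small $q$,

$$\frac{W(q)}2\sim\Big(\frac{3L^2h^2}{2\pi^2D}\Big)^{1/3}.$$

For instance, $Lh=10^{-3}\sqrt D$ gives about $0.008$ bits per component.

Now let $n$ workers hold $L$-smooth losses $f_i$, which may be nonconvex and unrelated. Let $f=\frac1n\sum_if_i$ and $\Delta=f(w_1)-\inf f<\infty$. The master runs momentum-SGD with $0\le\beta<1$:

$$v_t=\beta v_{t-1}+\frac{1-\beta}{n}\sum_i\tilde g_t^i,\qquad w_{t+1}=w_t-\eta v_t,\qquad v_0=0 .$$

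**Corollary 1.** *Let every link use Alg. 1. Define $\Gamma=\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|^2$ and*

$$\rho=\Big(\frac{\eta^2L^2\Gamma}{D}\Big)^{1/3}+\min\Big\{\frac{\eta L}{\sqrt n},\Big(\frac{\eta^2L^2(1-\beta)}{n}\Big)^{1/3}\Big\}.$$

*If $\rho\le1$, the stream of worker $i$ satisfies*

$$\mathbb E\Lambda\le17\rho T+\ln\big(eT(1+\|\nabla f_i(w_1)\|^2/D)\big).$$

*If $\eta L\le(1-\beta)/4$, then $\Gamma\le\frac{4\Delta}{\eta T}+\frac{3\eta LD}{n}$.*

Take $\eta\propto T^{-1/2}$ and $d\ge T\ell$, with the other problem parameters fixed and $H$ as in Sec. III-C. Then $\Gamma=\mathcal O(T^{-1/2})$. By Theorem 3, each worker sends $\mathcal O(T^{-1/2})$ bits per component per iteration.

The master applies the momentum filter after decoding, so the correlation created by the filter costs nothing. Momentum enters the bound on $\Lambda$ only through its effect on the path of the iterates.

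## VI. Conclusions and future work

For transparent codes in high dimension, the value of temporal correlation is determined by the spectrum of the noise-free Gram matrix. Linear prediction realizes this value. Gradient noise costs a logarithmic factor in samples, and feedback costs at most a factor of two in bits.

The results have limits. The sharp lower bounds do not cover biased schemes tailored to one optimizer, such as Top-$K$ with error-feedback. The closed-loop constant is optimal in the worst case, and particular closed-loop streams can be cheaper. Condition (1) does not preserve guarantees that need independent or light-tailed errors.

Alg. 1 is also not yet a practical design. Its channel simulation may take exponential time, and its rare large batches would delay a synchronous system. An efficient code with comparable rates is the natural next step.

## Appendix A: Why the batch size must be random

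If all $\nabla_t=0$, then $\Lambda=0$ and every bit is spent on noise. For large $d$, Alg. 1 then has rate $\mathcal O(2^{-H})$ and, when $D=\sigma^2$, draws $\mathcal O(H)$ samples per iteration. This trade-off is optimal, and a fixed batch size is exponentially worse.

**Theorem 5.** *Let $\sigma>0$. Suppose a transparent code has $\mathbb E\mathcal B\le RdT$ on every stream with all $\nabla_t=0$.*

*(i) If on every stream it draws at most $S$ samples per iteration in expectation, then*

$$S\ge\frac{\sigma^2}{D}\Big(\frac15\ln\frac1{16R+8/d}-\ln4\Big).$$

*(ii) If it never draws more than $S$ samples in an iteration, then $S\ge\sigma^2/(2RD)$.*

In all proofs we rescale so that $D=1$.

*Proof of (i).* Let $U_1,\dots,U_T$ be independent uniform unit vectors. Let the samples in iteration $t$ be $\sigma\zeta U_t$, with $\zeta$ standard normal. By (2) and independence, some $t$ has $I(U_t;\tilde g_t)\le Rd$.

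For a fixed unit vector $x$, comparison with a Gaussian by Jensen's inequality gives $\mathbb E\exp(d\langle x,U_t\rangle^2/4)\le\sqrt2$. By the Donsker–Varadhan inequality, the mean squared cosine between $\tilde g_t$ and $U_t$ is therefore at most $a^2:=4R+2/d$. By Cauchy–Schwarz, $Y=\langle\tilde g_t,U_t\rangle$ has $\mathbb E|Y|\le a$. Fix directions for which this holds, and call the resulting law $P_0$. Then $P_0(Y\ge1/2)\le2a$.

Let $P_1$ be the law when the samples in iteration $t$ are changed to $(1+\sigma\zeta)U_t$. Now $Y$ has mean $1$ and variance at most $1$. Cantelli's inequality gives $P_1(Y\ge1/2)\ge1/5$. Restrict both laws to the first $t$ iterations. Wald's identity and data processing give

$$\frac{S}{2\sigma^2}\ge\mathrm{KL}(P_1\|P_0)\ge\frac15\ln\frac1{2a}-\ln2 ,$$

which is the claim.

*Proof of (ii).* Let the noise be $\mathcal N(0,\sigma^2I/d)$. Draw $S$ samples for each iteration in advance, and let $\xi_t$ be their average noise. Differentiating $\mathbb E\tilde g_t=\nabla_t$ at $\nabla_t=0$ and taking the trace gives $\mathbb E\langle\tilde g_t,\xi_t\rangle=\sigma^2/S$. The differentiation is valid because $\tilde g_t$ is square integrable.

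The Donsker–Varadhan inequality with test function $d\langle\tilde g_t,\xi_t\rangle$ gives

$$I(\xi_t;\tilde g_t)\ge\frac{d\sigma^2}{S}-\frac{d\sigma^2}{2S}\mathbb E\|\tilde g_t\|^2\ge\frac{d\sigma^2}{2S}.$$

Sum over the independent $\xi_t$ and use (2). ∎

## Appendix B: Proofs of analytical results

### A. Proof of Theorem 1

We first show that a law $P$ on the unit sphere of $\mathbb R^m$, whose mean has norm $r$, satisfies

$$\mathrm{KL}(P\|\mathrm{uniform})\ge-\frac{m-1}{2}\ln(1-r^2). \tag{5}$$

This is a form of a Bessel-ratio bound in [20]. The case $m=1$ is trivial.

For uniform $U$, the function $x\mapsto\mathbb Ee^{\langle x,U\rangle}$ is radial and equals its own Laplacian. Write it as $e^{\psi(\|x\|)}$. Then

$$\psi''(s)+\psi'(s)^2+\frac{m-1}{s}\psi'(s)=1 .$$

Since $\psi''\ge0$, we have $s\ge(m-1)\psi'(s)/(1-\psi'(s)^2)$. The derivative of the convex conjugate $\psi^*$ is the inverse of $\psi'$. Hence $\psi^*(r)\ge\int_0^r\frac{(m-1)x}{1-x^2}dx$. The Donsker–Varadhan inequality gives $\mathrm{KL}\ge\psi^*(r)$, proving (5).

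Let $c^j$ be orthonormal eigenvectors of $K$, and define $U_j$ by $\sum_tc^j_tO\nabla_t=\sqrt{\lambda_j}\,U_j$. Given $U_{<j}$, the vector $U_j$ is uniform on the unit sphere of a space of dimension $d-j+1$.

Put $Y_j=\sum_tc_t^j\tilde g_t$. Given $O$, the errors $e_t$ are centered and orthogonal in $L^2$. Therefore

$$\mathbb E\langle Y_j,U_j\rangle=\sqrt{\lambda_j},\qquad \mathbb E\|Y_j\|^2\le\lambda_j+1 .$$

Let $\bar U_j=\mathbb E[U_j\mid Z,U_{<j}]$. Since $Y_j$ is a function of $Z$, Cauchy–Schwarz gives $\mathbb E\|\bar U_j\|^2\ge\lambda_j/(1+\lambda_j)$. By (5) and Jensen's inequality,

$$I(U_j;Z\mid U_{<j})\ge\frac{d-j}{2}\ln(1+\lambda_j).$$

The chain rule and (2) prove the first inequality.

The bound $\frac{d-T}2\Lambda$ follows from $j\le T$. For the bound $\frac{d-1}4\Lambda$, pad the eigenvalues with zeros up to $j=d$ and apply Chebyshev's sum inequality. ∎

### B. Proof of Theorem 2

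In Steps 1–3 we condition on $\mathcal F_t$ and assume $V_t\neq\mathbb R^d$. Otherwise only the prediction step is run, and the claims of these steps are immediate. Write $u=u_t$ and $\kappa=1-34\theta$.

**Step 1: The tests.** Let $x_j=2^j\|u\|^2/\theta$. Call level $j$ *low* if $x_j\le1$ and *high* if $x_j\ge16$. At most four levels are neither.

At a low level, Chebyshev's inequality shows that a vote is positive with probability at most $\theta$. The test therefore survives $k$ votes with probability at most $(2\sqrt\theta)^k\le2^{-k}$. It takes at most two votes on average and passes with probability at most $2^{-H}$.

At a high level, a negative vote requires a batch error larger than $\|u\|/2$. This has probability $p\le4\theta/x_j$. By the gambler's ruin formula, the test fails with probability at most

$$p+(1-p)\frac{p}{1-p}\le\frac{8\theta}{x_j}\le\frac12 . \tag{6}$$

For the analysis, run all tests independently in advance. Let $\tau$ be the first level that passes, with $\tau=H$ if no earlier level does. Given the tests, a refresh occurs with probability $2^{-\tau}$, and its level is $\tau$.

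**Step 2: Transparency.** The refresh batch is independent of the tests and coins. Given $\tau$, the vector $\Pi_t\tilde g_t$ thus has mean $u$ and variance at most $(2^\tau-1)\|u\|^2+\theta^2+\kappa$. Moreover,

$$\|u\|^2\,\mathbb E(2^\tau-1)=\theta\sum_{j<H}x_j\Pr(\tau>j)\le\theta(32+16\theta).$$

Here the levels with $x_j<16$ contribute at most $32$ to the sum. By (6), the $k$th high level contributes at most $8\theta\,2^{1-k}$.

The prediction $\hat r_t$ is unbiased for $\nabla_t-u$, with variance at most $2\theta^2$. The two errors lie in orthogonal subspaces. The total variance is at most $\kappa+32\theta+19\theta^2\le1$, which proves (1).

**Step 3: Samples.** Let $b=1+\sigma^2/\theta^2$, so that $2^{-j}B_j\le b$. The level-$j$ test is run with probability $2^{-j}\Pr(\tau\ge j)$.

Low levels cost at most $2bH$ samples in expectation, and intermediate levels at most $4bH$. By (6), high levels cost at most $2bH$. Prediction and refresh cost at most $b$ each. The total is at most $b(8H+2)$.

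**Step 4: The number of refreshes.** Let $\Psi_t=\ln(1+\|\hat u\|^2/\nu_j)$ if iteration $t$ refreshes at level $j$, and let $\Psi_t=0$ otherwise. Put $P=\sum_t\mathbb E\Psi_t$, and let $N$ be the expected number of refreshes.

In one iteration, a refresh at a low level has probability at most $\sum_{j<H}2^{-j}2^{-H}+2^{-H}\le3\cdot2^{-H}$.

Given a refresh at any other level, $\|\hat u\|\ge\|u\|/2$ with probability at least $1-4\theta\ge1/2$. On that event $\Psi_t\ge\ln(1+\theta/4)\ge\theta/5$. Hence

$$N\le10P/\theta+3T2^{-H}. \tag{7}$$

**Step 5: Message lengths.** We use the Poisson functional representation [15]. Suppose both ends know a law $Q_0$ and the encoder knows $Q_1\ll Q_0$. Using shared randomness, the encoder can select an index $J$ in a common sequence of samples so that the selected sample has law $Q_1$ and

$$\mathbb E\ln J\le\mathrm{KL}(Q_1\|Q_0)+\mathcal O(1).$$

At a refresh, the worker first sends $r=\lceil m\Psi_t\rceil$. Take $Q_0=\mathcal N(0,\frac{\nu_j}{m}e^{r/m}\Pi_t)$ and $Q_1=\mathcal N(\hat u,\frac{\nu_j}{m}\Pi_t)$. Then

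$$\mathrm{KL}(Q_1\|Q_0)=\frac m2\Big(\frac rm-1+e^{\Psi_t-r/m}\Big)\le\frac{d\Psi_t+1}{2}.$$

With Elias delta codes, $r$ and $J$ have total expected length at most

$$\tfrac d2\Psi_t+\mathcal O(\ln(2+d\Psi_t))\le(1+\theta)\tfrac d2\Psi_t+C_\epsilon.$$

The decision and the level, sent in unary, cost $\mathcal O(1)$ per iteration in expectation.

By Elias coding and Jensen's inequality, $\hat r_t$ costs at most $C_\epsilon(\dim V_t)\ln(e+\|\nabla_t\|^2)$ in conditional expectation. The dimension of $V_t$ is at most twice the number of earlier refreshes, and hence at most $2T$. The logarithm is at most $\ln(e+G^2)$ and also at most $1+\Lambda$. Therefore

$$\mathbb E\mathcal B\le(1+\theta)\frac d2P+C_\epsilon T\ell\,(1+N+\mathbb E\Lambda). \tag{8}$$

Steps 1–5 hold for all streams. Suppose we can show, for $\alpha=1$ or $\alpha=2$, that

$$\kappa P\le\alpha\,\mathbb E\Lambda+2\theta^2N. \tag{9}$$

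We may assume $\mathbb E\Lambda<\infty$, so $P$ is finite. Then (7) gives $P\le\alpha\bar\Lambda/(1-54\theta)$ and $N\le C_\epsilon\bar\Lambda$. Since $(1+\theta)/(1-54\theta)\le1+\epsilon$, (8) becomes

$$\mathbb E\mathcal B\le(1+\epsilon)\frac{\alpha d}{2}\bar\Lambda+C_\epsilon T\ell\,(1+\bar\Lambda). \tag{10}$$

**Step 6: Open-loop streams.** For $0<p\le1$ we have $p\ln(1+x/p)\le\ln(1+x)$. Together with Jensen's inequality, this gives

$$\mathbb E[\Psi_t\mid\mathcal F_t,\tau]\le2^{-\tau}\ln\Big(1+\frac{2^\tau\|u_t\|^2+\theta^2}{\kappa}\Big)\le\frac{\ln(1+\|u_t\|^2)+\theta^22^{-\tau}}{\kappa}. \tag{11}$$

All earlier decoded vectors lie in $V_t$. For deterministic coefficients $c$, transparency therefore gives

$$\mathbb E\|u_t\|^2\le\mathbb E\Big\|\nabla_t-\sum_{s<t}c_s\tilde g_s\Big\|^2\le\Big\|\nabla_t-\sum_{s<t}c_s\nabla_s\Big\|^2+\|c\|^2 .$$

Choose the minimizer in (3). Then $\mathbb E\ln(1+\|u_t\|^2)\le\delta_t$. Summing (11) proves (9) with $\alpha=1$, and (10) is then (4). ∎

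### C. Proof of Theorem 3

**Part (i).** It suffices to prove (9) with $\alpha=2$. For a subspace $E$, let $A|_E$ be the restriction of the quadratic form $A$ to $E$. We track the potential

$$\Phi_t=\ln\det\big(A_t|_{V_{t+1}^\perp}\big)\ge0,\qquad\Phi_0=0,$$

where an empty determinant equals one.

For positive definite $A$,

$$u_t^\top\big(A|_{V_t^\perp}\big)^{-1}u_t=\max_{x\in V_t^\perp}\big(2\langle x,\nabla_t\rangle-x^\top Ax\big)\le\nabla_t^\top A^{-1}\nabla_t. \tag{12}$$

With $A=A_{t-1}$, this shows that passing from $A_{t-1}$ to $A_t$ raises the potential by at most $\delta_t$. With $A=A_t$, it shows that $M_t=(A_t|_{V_t^\perp})^{-1}\preceq I$ satisfies

$$u_t^\top M_tu_t\le1-e^{-\delta_t}\le\delta_t. \tag{13}$$

A refresh removes the direction $y_t$ from $V_t^\perp$. By Cramer's rule, this multiplies the determinant by $y_t^\top M_ty_t/\|y_t\|^2$. Replacing $V_{t+1}$ by $\mathbb R^d$ can only lower the potential further.

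The total decrease cannot exceed the total increase, which is at most $\Lambda$. Using $\ln x\le x-1$, we obtain on every sample path

$$\sum_{\text{refreshes}}\ln\frac{\|y_t\|^2}{\nu_j}\le\Lambda+\sum_{\text{refreshes}}\Big(\frac{y_t^\top M_ty_t}{\nu_j}-1\Big), \tag{14}$$

where $j$ is the level of each refresh.

Consider the right side. Given $\mathcal F_t$ and a refresh at level $j$, (13) gives

$$\mathbb E[y_t^\top M_ty_t]\le\delta_t+\theta^22^{-j}+\nu_j.$$

Given $\tau=j$, the refresh has probability $2^{-j}=\nu_j/\kappa$. The last sum in (14) thus has expectation at most $(\mathbb E\Lambda+\theta^2N)/\kappa$.

Consider the left side. Given the past, the level and $\hat u$, the variable $X=m\|y_t\|^2/\nu_j$ is noncentral chi-square with $m$ degrees of freedom and parameter $\omega=m\|\hat u\|^2/\nu_j$. Thus $\mathbb E[1/X]=\mathbb E[1/(m-2+2J)]$, with $J$ Poisson of mean $\omega/2$. The identity $\omega\,\mathbb E\varphi(J)=\mathbb E[2J\varphi(J-1)]$ gives

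$$(m-4+\omega)\,\mathbb E\frac1X=\mathbb E\Big[\frac{m-4}{m-2+2J}+\frac{2J}{m-4+2J}\Big]\le1 .$$

Since $m\ge d/2\ge8/\theta^2$, Jensen's inequality yields, under the same conditioning,

$$\mathbb E\ln\frac{\|y_t\|^2}{\nu_j}\ge\ln\Big(1+\frac{\omega-4}{m}\Big)\ge\Psi_t-\frac8m\ge\Psi_t-\theta^2 .$$

Taking expectations in (14) now gives $P-\theta^2N\le\mathbb E\Lambda+(\mathbb E\Lambda+\theta^2N)/\kappa$. This implies (9) with $\alpha=2$.

**Part (ii).** Fix $a\in(0,1)$ and draw $\xi\sim\mathcal N(0,I/d)$. Let

$$w_1=0,\qquad w_{t+1}=(1+a)w_t-a\tilde g_t,\qquad\nabla_t=w_t+(1+a)^{t-1}\xi .$$

Then $\nabla_{t+1}=\nabla_t-ae_t$, so $\mathbb E\|\nabla_{T+1}\|^2\le1+a^2T$.

The master can compute $-(1+a)^{-T}w_{T+1}$. This vector estimates $\xi$ with mean squared error at most $(1+a)^{-2T}(1+a^2T)$. By (2) and the Gaussian rate-distortion bound,

$$\mathbb E\mathcal B\ge d\Big(T\ln(1+a)-\tfrac12\ln(1+a^2T)\Big). \tag{15}$$

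To bound $\Lambda$, use in (3) the predictor $p_1=0$, $p_{t+1}=(1-a)p_t+a\nabla_t$. Its coefficients satisfy $\|c\|^2\le a/(2-a)$. Its error obeys $\nabla_{t+1}-p_{t+1}=(1-a)(\nabla_t-p_t)-ae_t$, so

$$\mathbb E\|\nabla_t-p_t\|^2\le(1-a)^{2(t-1)}+\frac a{2-a}.$$

Summing over $t$ gives

$$\mathbb E\Lambda\le\frac{2aT}{2-a}+\frac1a. \tag{16}$$

Choose $a$ small and then $T$ large, depending only on $\epsilon$. By (15) and (16), the claimed inequality holds on average over $\xi$. It therefore holds for some fixed $\xi$. ∎

### D. Proof of Theorem 4

**Part (i).** The Laplacian of a path with $T$ vertices has eigenvalues $\mu_j=\mu(\pi j/T)$ for $0\le j<T$. Let $k_j$ be the diagonal entries of $K$ in its orthonormal eigenbasis. Hadamard's inequality gives $\Lambda\le\sum_j\ln(1+k_j)$. Smoothness gives

$$\mathbb E\sum_j\mu_jk_j=\mathbb E\sum_{t<T}\|\nabla_{t+1}-\nabla_t\|^2\le qT .$$

For $j\ge1$ we have $\ln(1+k_j)\le\mu_jk_j/\gamma+\varphi(\mu_j)$, where

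$$\varphi(x)=\max_{k\ge0}\{\ln(1+k)-xk/\gamma\}=\ln_+(\gamma/x)-(1-x/\gamma)_+ .$$

The function $\varphi$ is nonnegative and nonincreasing. Hence

$$\sum_{j\ge1}\varphi(\mu_j)\le\frac T\pi\int_0^\pi\varphi(\mu(x))\,dx=T\big(W(q)-q/\gamma\big).$$

Adding these bounds and using $k_0\le\operatorname{tr}K$ proves (i).

**Part (ii).** Let $K$ be the circulant matrix with eigenvalues $k_0=0$ and $k_j=(\gamma/\mu(2\pi j/T)-1)_+$ for $1\le j<T$. Realize it by vectors $\nabla_t$ orthogonal to the line. Comparing sums with integrals gives $\Lambda/T\to W(q)$ and

$$\|\nabla_{t+1}-\nabla_t\|^2=\frac1T\sum_{j\ge1}\big(\gamma-\mu(2\pi j/T)\big)_+\le q .$$

Thus $\|\nabla_s-\nabla_t\|\le L\|w_s-w_t\|$ for all $s,t$.

Subtract $\nabla_1$ from every vector, so that the first gradient is zero. Since $\sum_t\nabla_t=0$, this adds $T\nabla_1\nabla_1^\top$ to $A_T$ and cannot decrease $\Lambda$.

The interpolation theorem in [21] states that triples $(w_t,\nabla_t,f_t)$ come from an $L$-smooth function if and only if, for all $s,t$,

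$$f_s-f_t-\tfrac12\langle\nabla_s+\nabla_t,w_s-w_t\rangle\ge\tfrac1{4L}\|\nabla_s-\nabla_t\|^2-\tfrac L4\|w_s-w_t\|^2 .$$

With all $f_t=0$, the left side vanishes and the right side is nonpositive. This remains true after any orthogonal transformation of the hyperplane orthogonal to the line. Project the decoded vectors onto that hyperplane and apply Theorem 1 in dimension $d-1$. Its proof uses transparency only on the transformed streams. ∎

### E. Proof of Corollary 1

The errors of the links are conditionally independent, so their average $\bar e_t$ has conditional variance at most $1/n$. Split $v_t=v_t'+v_t''$ into the filtered gradients $\nabla f(w_s)$ and the filtered errors $\bar e_s$. By convexity, $\sum_t\mathbb E\|v'_t\|^2\le T\Gamma$.

Consider a sum of at most $k$ consecutive vectors $v_t''$. The coefficients of the $\bar e_s$ in it are nonnegative and total at most $k$. Each is at most $\min\{1,(1-\beta)k\}$. Its mean square is therefore at most $\min\{k,(1-\beta)k^2\}/n$.

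In (3), predict $\nabla_t$ for $t\ge2$ by the average of the previous $\min\{k,t-1\}$ gradients. Smoothness and the two bounds above give

$$\mathbb E\Lambda\le\delta_1+\ln(eT)+\frac Tk+2\eta^2L^2T\Big(k^2\Gamma+\frac{\min\{k,(1-\beta)k^2\}}{n}\Big).$$

The choice $k=\lceil1/\rho\rceil\le2/\rho$ proves the first claim.

The second claim follows from the usual analysis of uncompressed momentum-SGD (e.g., [22]), which we recall. The sequence $z_t=w_t-\frac{\eta\beta}{1-\beta}v_{t-1}$ satisfies $z_{t+1}=z_t-\eta(\nabla f(w_t)+\bar e_t)$. By smoothness and (1),

$$\mathbb Ef(z_{t+1})\le\mathbb Ef(z_t)-\frac{\eta(1-\eta L)}{2}\mathbb E\|\nabla f(w_t)\|^2+\frac{\eta^3L^2}{2(1-\beta)^2}\mathbb E\|v_{t-1}\|^2+\frac{\eta^2L}{2n}.$$

Sum over $t$, using $\sum_t\mathbb E\|v_t\|^2\le2T(\Gamma+(1-\beta)/n)$ and $\eta L\le(1-\beta)/4$. The result is

$$\frac{5}{16}\eta\Gamma\le\frac\Delta T+\frac{3\eta^2L}{4n},$$

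which implies the claim. ∎
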